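# Learning in Partially Herding Mean Field Games: Sharp Error Thresholds for Small Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stationary mean field games with $S$ states and $A$ actions that satisfy the herding condition of Zeng, Bhatt, Koppel and Ganesh, with slope $\rho$ and slack $\kappa$. The known learning guarantee for these games has an error floor of $O(\sqrt\kappa)$. We determine the best worst-case floor, including its constant, assuming uniform ergodicity, contractive population dynamics and Lipschitz continuity.

Polynomially many samples from one trajectory suffice to approach the error $\kappa\sqrt{2S}/\rho$. Beating this value by any fixed factor takes exponentially many queries, even if each query reveals the whole model at a chosen mean field, and it is PPAD-hard. When the policy changes stationary probabilities by at most a factor $1+\chi$, the threshold drops to $\kappa\sqrt{S(1-1/A)}/\rho$, up to that factor. The lower bounds hold for every fixed $A\ge2$ and inverse-polynomially small slack. The first uses a polynomially large Lipschitz constant.

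The main tool is a Lipschitz tie-breaking rule for which it is hard to find an input that leaves even a small constant fraction of the ties unbroken.

## 1 INTRODUCTION

A mean field game (MFG) models a large population through one agent who reacts to the distribution of the others (Huang et al., 2006; Lasry and Lions, 2007). Computing an equilibrium of a general stationary MFG is PPAD-complete (Yardim et al., 2024). Learning guarantees therefore rely on structure, such as contraction of the best-response map (Guo et al., 2019) or monotonicity (Perrin et al., 2020).

Zeng et al. (2025) introduced the *herding condition*, which allows several equilibria. It requires that a deviation which helps one agent also help when everyone adopts it, up to a slack $\kappa$ per unit of distance between the two policies.

**Existing guarantees for herding MFGs**

- *Fully herding games ($\kappa=0$).* Their algorithm ASAC-MFG has a guarantee of error $\epsilon$ after $\widetilde O(\epsilon^{-4})$ samples.
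- *Partially herding games ($\kappa>0$).* The guarantee becomes $\epsilon+O(\sqrt\kappa)$.

Every Lipschitz MFG with a Lipschitz induced mean field is partially herding, so the second statement governs what the approach gives for general games. The floor did not appear in their simulations. This paper determines how much of it is unavoidable.

### 1.1 Main Contributions

The set of policies has Euclidean diameter $D=\sqrt{2S}$ and radius $R=\sqrt{S(1-1/A)}$. Define
$$\epsilon_D=\kappa D/\rho,\qquad \epsilon_R=\kappa R/\rho .$$
The results below concern games satisfying Assumptions 1–3 of Section 4. In the lower bounds, $A\ge2$ and $\eta>0$ are fixed.

1. **The threshold is $\epsilon_D$.** Best-response iteration reaches $\epsilon_D+\epsilon$ with polynomially many samples from one trajectory. Reaching $(1-\eta)\epsilon_D$ takes $2^{\Omega(S)}$ queries and is PPAD-hard, for inverse-polynomial $\kappa$ and a polynomial Lipschitz constant.

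2. **Under weak control the threshold is $\epsilon_R$.** Suppose the policy changes stationary probabilities by at most a factor $1+\chi$. Damped best responses then reach $(1+\chi)\epsilon_R+\epsilon$. For two actions and small $\chi$, this nearly halves the floor. For inverse-polynomial $\kappa$, reaching $(1-\eta)\epsilon_R$ remains hard, even with 1-Lipschitz rewards and a known, nearly uniform kernel.

3. **Without herding, the guarantee of the uniform policy is essentially optimal.** In weakly controlled games with polynomially Lipschitz rewards, the uniform policy has exploitability at most $1-1/A+\chi$. Reaching $1-1/A-\eta$ is hard.

| | Additional assumption | Attainable floor | Hard error level (small $\kappa$) |
|---|---|---|---|
| Zeng et al. (2025) | Fisher non-degeneracy | $O(\sqrt\kappa)$ | none given |
| This work | none | $\epsilon_D$ | $(1-\eta)\epsilon_D$ |
| This work | weak control | $(1+\chi)\epsilon_R$ | $(1-\eta)\epsilon_R$ |

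*Table 1: Error floors under Assumptions 1–3. Unlike ASAC-MFG, the algorithm used here has nested loops, and we do not optimize its polynomial cost.*

### 1.2 Related Work

Exponential query bounds for fixed points are due to Hirsch et al. (1989) and, for randomized algorithms, to Babichenko (2016). Rubinstein (2016) showed that it is hard to satisfy approximately all but a small constant fraction of the coordinates, or of the players in a game. We use his result as a black box. Rescaling it can locate a floor only up to an unspecified constant. An exact threshold needs instances in which *almost every* decision can be improved by almost the largest possible amount. Our tie-breaking rule supplies this amplification.

The closest ideas we know are the following. The purification gate of Deligkas et al. (2022) forces one of two outputs to be Boolean. It leads to the tight constant $1/2$ for the *largest* regret of a player in two-action graphical games (Deligkas et al., 2023), whereas exploitability in an MFG behaves like an *average* regret. Gao et al. (2024) prove hardness of a strongly relaxed Sperner problem. The radius also appears in the minimal displacement problem of Goebel (1973).

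Error floors proportional to the distance from a potential game are familiar in finite games (Candogan et al., 2013), and our bound $\epsilon_D$ uses the same telescoping argument. The damped step comes from conservative policy iteration (Kakade and Langford, 2002). The exploration subroutine follows Kearns and Singh (2002) and Brafman and Tennenholtz (2002).

## 2 FORMULATION

An MFG has $S$ states, $A\ge2$ actions, a kernel $P^\mu(s'\mid s,a)$ and a reward $r(s,a,\mu)\in[0,1]$. The mean field $\mu$ is a distribution over states. A policy $\pi$ is an $S\times A$ table whose rows are distributions. The norm $\|\cdot\|$ is Euclidean, both for vectors and for tables.

Let $\nu^{\pi,\mu}$ be the stationary distribution of $\pi$ under $P^\mu$. The average reward is
$$J(\pi,\mu)=\sum_{s,a}\nu^{\pi,\mu}(s)\,\pi(a\mid s)\,r(s,a,\mu).$$
The induced mean field $\mu^\star(\pi)$ solves $\mu=\nu^{\pi,\mu}$. It is unique under our assumptions. The exploitability and the population reward are
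$$\mathcal E(\pi,\mu)=\max_{\pi'}J(\pi',\mu)-J(\pi,\mu),\qquad \mathcal E(\pi)=\mathcal E(\pi,\mu^\star(\pi)),\qquad \ell(\pi)=J(\pi,\mu^\star(\pi)).$$
The next two definitions are those of Zeng et al. (2025), the second in rearranged form.

**Definition 1 ($\epsilon$-MFE).** A pair $(\pi,\mu)$ is an $\epsilon$-mean field equilibrium if $\mathcal E(\pi,\mu)\le\epsilon$ and $\|\mu-\mu^\star(\pi)\|\le\epsilon$.

**Definition 2 (Herding MFG).** For $\rho>0$ and $\kappa\ge0$, a game is $(\rho,\kappa)$-herding if, for all $\pi,\pi'$,
$$\rho\big(J(\pi',\mu^\star(\pi))-J(\pi,\mu^\star(\pi))\big)\le \ell(\pi')-\ell(\pi)+\kappa\|\pi'-\pi\|.\tag{1}$$

### 2.1 Access to the Game

Our upper bounds use a *single trajectory*, as ASAC-MFG does. At each step the learner chooses an action and a mean field, and then observes the reward and the next state.

Our lower bounds allow more. A *query* at $\mu$ returns the complete tables $r(\cdot,\cdot,\mu)$ and $P^\mu$. One query can simulate one sample, so query lower bounds are also sample lower bounds. They apply to randomized algorithms that succeed with probability at least $2/3$ on every game in the class.

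In statements of PPAD-hardness, the game is given by a program that evaluates these tables to any precision in polynomial time.

## 3 ALGORITHM

By (1), a step that helps one agent raises $\ell$, except for a loss proportional to the length of the step. A full best response can have length $D$. If we move only a small fraction of the way, the iterate is a running average of its targets. Its mean distance to the next target is then at most about $R$, whatever the targets are.

**Algorithm 1: Damped best response**

*Input:* step size $\alpha\in(0,1]$, number of rounds $T$, accuracy $\xi$, and a Lipschitz constant $L_J\ge1$ of $J$ in $\mu$.

1. Let $\pi_0$ be the uniform policy.
2. For $t=0,\dots,T-1$:
   - Find $\mu_t$ with $\|\mu_t-\mu^\star(\pi_t)\|\le\xi/L_J$.
   - Find a deterministic policy $y_t$ that maximizes $J((1-\alpha)\pi_t+\alpha y,\mu_t)$ over policies $y$, to within $\xi$.
   - Set $\pi_{t+1}=(1-\alpha)\pi_t+\alpha y_t$.
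   - Compute $\widehat G_t$ within $\xi$ of $J(\pi_{t+1},\mu_t)-J(\pi_t,\mu_t)$.
3. Return $(\pi_t,\mu_t)$ for the round with the smallest $\widehat G_t$.

Lemma 2 implements each step from a single trajectory.

## 4 ASSUMPTIONS & THRESHOLD ANALYSIS

**Assumption 1 (Uniform ergodicity).** For every $\pi,\mu$, the chain is irreducible and aperiodic. From any initial state, its law at time $t$ is within $C_0C_1^t$ of $\nu^{\pi,\mu}$ in total variation, where $C_0\ge1$ and $0<C_1<1$. We write $\tau=C_0/(1-C_1)$.

**Assumption 2 (Contractive population dynamics).** For some $\delta<1$, we have $\|\nu^{\pi,\mu}-\nu^{\pi,\mu'}\|\le\delta\|\mu-\mu'\|$ for all $\pi,\mu,\mu'$.

**Assumption 3 (Lipschitz continuity).** Each $r(s,a,\mu)$, and each $P^\mu(\cdot\mid s,a)$ in total variation, is $L$-Lipschitz in $\mu$.

These follow from Assumptions 1–3 of Zeng et al. (2025). We do not use their fourth assumption, a positive definite Fisher matrix. It fails for tabular softmax policies, because adding a constant to the parameters of one state leaves the policy unchanged.

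The next assumption is used only where stated.

**Assumption 4 (Weak control).** For some $\chi\in(0,1]$, we have $\nu^{\pi',\mu}(s)\le(1+\chi)\nu^{\pi,\mu}(s)$ for all $\pi,\pi',\mu,s$.

### 4.1 Main Results

**Theorem 1 (Upper bounds).** Consider a $(\rho,\kappa)$-herding game satisfying Assumptions 1–3, and let $\epsilon,\lambda\in(0,1)$. For suitable $T$ and $\xi$, with probability at least $1-\lambda$, Algorithm 1 returns $(\pi,\mu)$ with $\|\mu-\mu^\star(\pi)\|\le\epsilon$ and

- (a) $\mathcal E(\pi,\mu)\le\epsilon_D+\epsilon$, if $\alpha=1$;
- (b) $\mathcal E(\pi,\mu)\le(1+\chi)\epsilon_R+\epsilon$, if $\alpha=\epsilon/4$ and Assumption 4 holds.

It uses one trajectory. Its sample size and running time are polynomial in $S$, $A$, $\tau$, $L$, $1/(1-\delta)$, $1/\rho$, $1/\epsilon$ and $\log(1/\lambda)$.

**Theorem 2 (The diameter is optimal).** Fix $A\ge2$ and $\eta\in(0,1)$. There is an integer $C$ with the following property. Let $n\ge C$, $S\ge Cn$ and $\rho,\kappa>0$ satisfy
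$$\max\{1,\rho\}\,\epsilon_D\le n^{-C}.$$
Consider the $(\rho,\kappa)$-herding games with $S$ states and $A$ actions that satisfy Assumptions 1–3 with $C_0=1$, $C_1=\delta=1/2$ and $L=n^C$. Finding a $(1-\eta)\epsilon_D$-MFE in this class requires $2^{n/C}$ queries. For $S=Cn$, $\rho=1$ and $\epsilon_D=n^{-C}$, the task is PPAD-hard.

For the last choice of parameters, error $(1+\eta)\epsilon_D$ costs $\mathrm{poly}(S)$ samples, while error $(1-\eta)\epsilon_D$ costs $2^{\Omega(S)}$. Small state spaces are covered too. With $\rho=1$ and $n$ of order $\log^2(1/\epsilon_D)$, the lower bound is already superpolynomial in $1/\epsilon_D$.

**Theorem 3 (The radius is optimal under weak control).** Fix $A\ge2$ and $\eta,\chi\in(0,1)$. There is an integer $C$ with the following property. Let $S\ge C$ and $\rho,\kappa>0$ satisfy $\epsilon_R\le S^{-C}$.

Finding a $(1-\eta)\epsilon_R$-MFE of a $(\rho,\kappa)$-herding game satisfying Assumptions 1–4, with $C_0=L=1$ and $C_1=\delta=1/2$, requires $2^{S/C}$ queries. For $\rho=1$ and $\epsilon_R=S^{-C}$, the task is PPAD-hard. Both statements hold for a known kernel that does not depend on $\mu$ and has all entries between $(1-\chi)/S$ and $(1+\chi)/S$.

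**Corollary 1 (Games without herding).** Under Assumptions 1–4, the uniform policy satisfies $\mathcal E(\pi_0)\le1-1/A+\chi$. For fixed $A\ge2$ and $\eta,\chi\in(0,1)$, with $L=S^{O(1)}$, finding a policy with $\mathcal E(\pi)\le1-1/A-\eta$ requires $2^{\Omega(S)}$ queries and is PPAD-hard.

## 5 STRUCTURE OF THE HARD GAMES

Both families reward, in each block of states, one action that the population plays with probability at most about $1/A$. When the population is nearly uniform, this requires breaking a tie. A continuous rule cannot always name a single action, which is why equilibria exist. Our rule names a single action in almost every block, unless its input reveals an approximate fixed point of a hard map. This gives Theorem 3.

To force the diameter, we must also make damping useless. We arrange the states in layers that form a combination lock, so that a deviation pays only if nearly all of it is carried out. We then add a reward common to all states and actions, which changes $\ell$ but no incentive. It makes $\ell$ decrease with the distance $d(\pi)$ to the deterministic policies.

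Condition (1) now allows a jump from $\pi$ to a deterministic policy $y$ to gain about $(\kappa/\rho)(\|y-\pi\|+d(\pi))$. If $y$ uses only rarely played actions, the triangle inequality shows that this is at least about $\epsilon_D$, even when $\pi$ is uniform.

## 6 CONCLUSION

For small slack and under Assumptions 1–3, the floor $O(\sqrt\kappa)$ can be lowered to $\kappa D/\rho$, and in the worst case no further. Under weak control, the radius replaces the diameter, up to the factor $1+\chi$. We have not determined the exact threshold at each positive $\chi$, or whether Theorem 2 holds with a constant $L$.

## A Notation and Supporting Lemmas

Let $\Delta_A$ be the simplex over actions. Its elements that put all their mass on one action are called *pure*. The map $\mathrm{clip}$ is the projection onto $[0,1]$, unless another interval is indicated. In the lower bounds, implicit constants depend only on the fixed parameters $A,\eta,\chi$ and $\zeta$.

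**Lemma 1 (Rubinstein, 2016).** There is a constant $\epsilon_0\in(0,1)$ with the following property. Let $h:[0,1]^b\to[0,1]^b$ be $b^3$-Lipschitz in the maximum norm, and call $u$ a *solution* if $\|h(u)-u\|_1\le\epsilon_0b$. Finding a solution with probability $2/3$ requires $2^{\Omega(b)}$ evaluations of $h$ in the worst case. It is PPAD-hard when $h$ is given by a circuit.

**Lemma 2.** Under Assumptions 1–3, $J$ is $L(1+2\tau)$-Lipschitz in $\mu$. Each task below can be performed from a single trajectory, to accuracy $\xi$ and with probability at least $1-\lambda$:

1. estimating $\nu^{\pi,\mu}$ and $J(\pi,\mu)$;
2. estimating $\mu^\star(\pi)$;
3. finding a deterministic $y$ that maximizes $J((1-\alpha)\pi+\alpha y,\mu)$ over all policies $y$.

The sample size and running time are polynomial in $S$, $A$, $\tau$, $1/(1-\delta)$, $1/\xi$ and $\log(1/\lambda)$.

## B Proof of Main Theorems

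### B.1 Intermediate Results

**Proposition 1 (Tie-breaking rule).** Fix $A\ge2$ and $\zeta\in(0,1)$. Let $g=\lceil16/\epsilon_0\rceil$ and $b=\lfloor\zeta n/g\rfloor\ge1$, and let $h$ be as in Lemma 1. There is an $n^{O(1)}$-Lipschitz map $Y:\mathbb R^{n\times A}\to\Delta_A^n$, computable in polynomial time with $O(1)$ evaluations of $h$, such that for every $x$:

- (a) If $Y_i(x)(a)>0$, then $x_{i,a}<1+\frac1A\sum_{a'}x_{i,a'}$.
- (b) If more than $\zeta n$ of the $Y_i(x)$ are not pure, then one of the points at which $h$ was evaluated is a solution.

The next statement concerns arrays $q=(q_{j,i})\in\Delta_A^{m\times n}$, where $j$ indexes layers and $i$ indexes blocks. Put
$$|q|^2=\frac1{mn}\sum_{j,i}\|q_{j,i}\|^2 .$$
Let $d(q)$ be the distance in this norm from $q$ to the set of arrays with pure entries. Then $0\le d(q)\le1$.

We say that an array $y$ *avoids* $q$ if $y_{j,i}(a)>0$ implies $q_{j,i}(a)\le1/A+\zeta$. For $\omega>0$, define
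$$p_j=\frac1n\sum_i\langle q_{j,i},y_{j,i}\rangle,\qquad z_1=1,\qquad z_{j+1}=\omega+p_jz_j,\qquad Z(q,y)=z_{m+1}.\tag{2}$$

**Proposition 2 (Lock).** For each $\eta\in(0,1/6)$ there are an integer $m$ and numbers $\omega\in(0,1/m)$, $\zeta\in(0,1)$, depending only on $\eta$, such that the following hold whenever $y$ avoids $q$.

- (a) For every $q'$,
$$(1-2\eta)\sqrt2\,\big(Z(q',y)-Z(q,y)\big)\le|q'-q|+(1-\eta)\big(d(q)-d(q')\big).$$
- (b) If each layer of $y$ has at most $\zeta n$ entries that are not pure, then $Z(y,y)-Z(q,y)\ge1-\eta$.

With these constants, $\omega\le z_j\le2$ for all $j$.

### B.2 Proof of Theorem 1

Set $\Gamma=1$ in case (a) and $\Gamma=1+\chi\le2$ in case (b). Take
$$T=\lceil8/(\rho\alpha\epsilon)\rceil,\qquad \xi=\alpha\epsilon/80,\qquad L_J=\max\{1,L(1+2\tau)\}.$$
By Lemma 2 and a union bound, all steps reach their stated accuracy with probability at least $1-\lambda$, at polynomial cost. Assume that they do.

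Write $\mu_t^\star=\mu^\star(\pi_t)$ and $G_t=J(\pi_{t+1},\mu_t^\star)-J(\pi_t,\mu_t^\star)$. Then $|G_t-\widehat G_t|\le3\xi$. We claim that
$$G_t\ge\alpha\,\mathcal E(\pi_t)/\Gamma-3\xi.\tag{3}$$
The choice $y_t$ is $3\xi$-optimal against $\mu_t^\star$, which proves (3) when $\alpha=1$.

For case (b), let $\mathrm{Adv}$ be the advantage function of $\pi_t$ under $\mu_t^\star$. The performance difference identity states that
$$J(\pi',\mu_t^\star)-J(\pi_t,\mu_t^\star)=\sum_{s,a}\nu^{\pi',\mu_t^\star}(s)\,\pi'(a\mid s)\,\mathrm{Adv}(s,a).$$
Let $y$ be greedy for $\mathrm{Adv}$. Then $\pi'=(1-\alpha)\pi_t+\alpha y$ gains exactly $\alpha\sum_s\nu^{\pi',\mu_t^\star}(s)\max_a\mathrm{Adv}(s,a)$. Each maximum is nonnegative. By the identity for an optimal policy and Assumption 4, the last sum is at least $\mathcal E(\pi_t)/(1+\chi)$. This proves (3).

Let $W=\frac1T\sum_t\|y_t-\pi_t\|$. Summing (1) over consecutive iterates and using $\ell\in[0,1]$ gives
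$$\frac1T\sum_tG_t\le\frac1{\rho T}+\frac{\kappa\alpha W}{\rho}.$$
In the returned round, $G_t$ exceeds this average by at most $6\xi$. By (3),
$$\mathcal E(\pi_t,\mu_t)\le\Gamma\Big(\frac{\kappa W}{\rho}+\frac1{\rho\alpha T}+\frac{9\xi}{\alpha}\Big)+2\xi\le\frac{\Gamma\kappa W}{\rho}+\frac\epsilon2.\tag{4}$$
Since $W\le D$, part (a) follows.

Every deterministic policy is at distance $R$ from $\pi_0$. Hence
$$\|\pi_{t+1}-\pi_0\|^2=(1-\alpha)\|\pi_t-\pi_0\|^2+\alpha R^2-\alpha(1-\alpha)\|y_t-\pi_t\|^2 .$$
Summing over $t$ yields $(1-\alpha)\sum_t\|y_t-\pi_t\|^2\le TR^2$. For $\alpha=\epsilon/4$, Cauchy–Schwarz gives
$$W\le R/\sqrt{1-\alpha}\le(1+\alpha)R.$$
If $\epsilon_R\le1$, substituting into (4) proves (b). Otherwise (b) holds because $\mathcal E\le1$. ∎

### B.3 Proof of Theorem 2

It suffices to take $\eta<1/6$ and prove hardness at error $(1-6\eta)\epsilon_D$. Take $m,\omega,\zeta$ from Proposition 2. Given $h$, take $Y$ from Proposition 1.

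**States.** Let $B=\lfloor(S-2)/(mn)\rfloor-A$. The states are:

- $N=mnB$ *decision states*, divided into $m$ layers, each with $n$ blocks of $B$ states;
- one *goal state*, which counts as layer $m+1$;
- one *record state* $(j,i,a)$ for each block $(j,i)$ and action $a$;
- the remaining states, called *idle*, of which there is at least one.

For large $C$ we have $N\ge(1-\eta)S$. For a policy $\pi$, let $q_{j,i}$ be the average of $\pi(\cdot\mid s)$ over block $(j,i)$, and define $q'$ likewise from $\pi'$. Convexity gives
$$\|\pi'-\pi\|\ge\sqrt N\,|q'-q|.\tag{5}$$

**Transitions.** For $\beta>0$, define the target actions of layer $j$ by
$$y_j(\mu)=Y\Big(\frac{8n}{\omega\zeta\beta^j}\,\mu(j,\cdot,\cdot)\Big).$$
Each coordinate of $y_j$ is $\Lambda\beta^{-j}$-Lipschitz in $\mu$, where $1\le\Lambda\le n^{O(1)}$ and $\Lambda$ does not depend on $\beta$ or $h$. Set $\beta=1/(18m\Lambda)$.

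Let $\varphi$ be the distribution with mass $\beta$ on layer 1, mass $\omega\beta^j$ on layer $j$ for $2\le j\le m+1$, and mass $1/8$ on the records. The remaining mass, which is at least $3/4$, lies on the idle states. Within each of these groups $\varphi$ is uniform.

From a state that is not a decision state, the next state has law $\varphi$. From a state in block $(j,i)$ under action $a$, the law is $\varphi$ with two changes:

- mass $1/8$ is moved from the idle states to the record $(j,i,a)$;
- mass $\beta\,y_{j,i}(\mu)(a)$ is moved from the idle states to layer $j+1$.

Mass is removed uniformly from the idle states and added uniformly to the layer.

Every transition probability is positive, and every row dominates one half of the uniform distribution on idle states. So Assumption 1 holds with $C_0=1$ and $C_1=1/2$.

The stationary distribution is uniform on each layer. Let $z_j$ be given by (2) for the pair $(q,y(\mu))$. The balance equations give
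$$M_j:=\nu^{\pi,\mu}(\text{layer }j)=\beta^jz_j,\qquad \nu^{\pi,\mu}(j,i,a)=\frac1{8mnA}+\frac{\beta^jz_j\,q_{j,i}(a)}{8n}.\tag{6}$$

**Contraction.** Fix $\pi$, replace $\mu$ by $\tilde\mu$, and put $\Delta=\|\tilde\mu-\mu\|$. We have $M_1=\beta$, $M_{j+1}=\omega\beta^{j+1}+\beta p_jM_j$ and $M_j\le2\beta^j$. Since $p_j$ changes by at most $\Lambda\beta^{-j}\Delta$, induction gives
$$|\tilde M_{j+1}-M_{j+1}|\le\beta|\tilde M_j-M_j|+2\beta\Lambda\Delta\le4\beta\Lambda\Delta.\tag{7}$$
The records of layer $j$ change in total by $|\tilde M_j-M_j|/8$, and the idle states absorb the net change. Thus $\nu$ changes by at most $9m\beta\Lambda\Delta=\Delta/2$ in the $\ell_1$ norm. Assumption 2 holds with $\delta=1/2$.

At $\mu=\mu^\star(\pi)$, formula (6) describes $\mu$ itself. Proposition 1(a) then shows that $y_{j,i}(\mu)(a)>0$ implies $z_j(q_{j,i}(a)-1/A)<\omega\zeta$. Since $z_j\ge\omega$,
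$$y(\mu^\star(\pi))\text{ avoids }q\quad\text{for every }\pi.\tag{8}$$

**Rewards.** Put
$$v_{j,i}(a)=8n\,\mu(j,i,a)-\frac1{mA},\qquad \hat q_{j,i}(\mu)=\frac{v_{j,i}}{\max\{\sum_av_{j,i}(a),\ \omega\beta^j\}}.$$
By (6), $\hat q(\mu^\star(\pi))=q$. The distance $d$ is defined for arbitrary real arrays and can be computed block by block. Let $k=(1-2\eta)\sqrt{2N}\,\kappa/\rho$, and define
$$c(\mu)=\mathrm{clip}_{[0,1/2]}\Big(\tfrac14-(1-\eta)\kappa\sqrt N\,d(\hat q(\mu))-k\beta^{-m-1}\mu(\mathrm{goal})\Big),$$
$$r(s,a,\mu)=c(\mu)+k\beta^{-m-1}\mathbf 1\{s=\mathrm{goal}\}.$$
By hypothesis, $k$ and $\kappa\sqrt N$ are at most $n^{-C}$, while $\beta^{-m-1}=n^{O(1)}$. For large $C$, the rewards lie in $[0,1]$ and Assumption 3 holds with $L=n^C$. The clipping is inactive at induced mean fields, because $d\le1$ and $Z\le2$ there. Therefore
$$J(\pi',\mu)=c(\mu)+kZ(q',y(\mu)),\qquad \ell(\pi)=\tfrac14-(1-\eta)\kappa\sqrt N\,d(q).$$

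**Herding.** By (8), Proposition 2(a) applies to $y=y(\mu^\star(\pi))$. Multiplying it by $\kappa\sqrt N$ and using (5) gives (1) for all $\pi,\pi'$.

**Recovering a solution.** The term $c(\mu)$ cancels in $\mathcal E(\pi,\mu)$. By (7), the exploitability is $8k\Lambda\beta^{-m}$-Lipschitz in $\mu$, and this constant is at most $\eta$ for large $C$. If $(\pi,\mu)$ is a $(1-6\eta)\epsilon_D$-MFE, then
$$\mathcal E(\pi)\le(1+\eta)(1-6\eta)\epsilon_D<(1-4\eta)\epsilon_D\le(1-\eta)k.$$
By (8) and Proposition 2(b), some layer of $y(\mu^\star(\pi))$ has more than $\zeta n$ entries that are not pure.

We can compute $y(\mu^\star(\pi))$ one layer at a time. The value $z_j$ determines the records of layer $j$ through (6), and these determine $y_j$ and $z_{j+1}$. This takes $O(1)$ evaluations of $h$. By Proposition 1(b), one of them is at a solution.

Each query to the game also takes $O(1)$ evaluations of $h$, and $b=\Theta(n)$. Lemma 1 gives the query bound. For the parameters in the last sentence of the theorem, the reduction takes polynomial time, which proves PPAD-hardness. ∎

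### B.4 Proof of Theorem 3

It suffices to take $\eta<1/4$ and prove hardness at error $(1-4\eta)\epsilon_R$. Set
$$\zeta=\eta/4,\qquad n=\lfloor\eta S/(A+1)\rfloor,\qquad B=\lfloor S/n\rfloor-A.$$
There are $n$ blocks of $B$ decision states and one record $(i,a)$ for each block and action. Any remaining states are idle. The number of decision states is $N=nB\ge(1-\eta)S$. As before, $q_i$ is the average of the policy over block $i$.

**Transitions.** Every transition has probability $1/S$, with one exception. From block $i$ under action $a$, the record $(i,a')$ has probability
$$\frac1S\Big(1+\frac\chi2\big(\mathbf 1\{a'=a\}-\tfrac1A\big)\Big).$$
Every state other than a record then has stationary mass $1/S$, and
$$\mu^\star(\pi)(i,a)=\frac1S+\frac{\chi B}{2S^2}\Big(q_i(a)-\frac1A\Big).$$
All entries of the kernel lie in an interval of length $\chi/(2S)$ whose left end is at least $1/(2S)$. The same is true of all stationary probabilities. This gives Assumptions 1 and 4. Assumption 2 holds because the kernel does not depend on $\mu$.

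**Rewards.** Define
$$\hat q_i(\mu)(a)=\frac1A+\frac{2S^2}{\chi B}\Big(\mu(i,a)-\frac1S\Big),\qquad y(\mu)=Y(\hat q(\mu)/\zeta).$$
Then $\hat q(\mu^\star(\pi))=q$. By Proposition 1(a), $y(\mu^\star(\pi))$ avoids $q$. Let $k=\epsilon_R/(1-1/A)$ and
$$c(\mu)=\mathrm{clip}_{[0,1/2]}\Big(\frac12-\frac{kB}S\sum_i\langle\hat q_i(\mu),y_i(\mu)\rangle\Big).$$
The reward is $c(\mu)+k\,y_i(\mu)(a)$ in block $i$, and $c(\mu)$ elsewhere. Its Lipschitz constant is at most $kS^{O(1)}$. For large $C$, this is at most $\eta/2$, the rewards lie in $[0,1]$, and $\ell\equiv1/2$.

**Herding.** Let $i(s)$ be the block of a decision state $s$. Since $\|y_i-\mathbf 1/A\|^2\le1-1/A$, Cauchy–Schwarz gives
$$J(\pi',\mu)-J(\pi,\mu)=\frac kS\sum_{s\text{ decision}}\big\langle\pi'(\cdot\mid s)-\pi(\cdot\mid s),\ y_{i(s)}(\mu)-\mathbf 1/A\big\rangle\le\frac{kR}S\|\pi'-\pi\|.$$
As $kR/S=\kappa/\rho$ and $\ell$ is constant, (1) holds.

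**Recovering a solution.** Suppose that at most $\zeta n$ entries of $y=y(\mu^\star(\pi))$ are not pure. The deviation that plays $y_i$ in block $i$ shows that
$$\mathcal E(\pi)\ge k\,\frac NS\Big(1-\frac1A-2\zeta\Big)\ge(1-2\eta)\epsilon_R.\tag{9}$$
The exploitability is $\eta$-Lipschitz in $\mu$. So a $(1-4\eta)\epsilon_R$-MFE satisfies
$$\mathcal E(\pi)\le(1+\eta)(1-4\eta)\epsilon_R<(1-2\eta)\epsilon_R .$$
For such a policy the supposition fails, and Proposition 1(b) yields a solution. Since $b=\Theta(S)$, Lemma 1 finishes the proof as in Section B.3. ∎

## C Proof of Corollary 1

Let $\mu=\mu^\star(\pi_0)$. Rewards are nonnegative, so Assumption 4 gives
$$J(\pi_0,\mu)\ge\frac1A\sum_s\nu^{\pi_0,\mu}(s)\max_ar(s,a,\mu)\ge\frac{\max_{\pi'}J(\pi',\mu)}{A(1+\chi)}.$$
Hence $\mathcal E(\pi_0)\le1-1/(A(1+\chi))\le1-1/A+\chi$.

For the lower bound, use the game of Section B.4 with $k=1$ and $c\equiv0$. Its rewards lie in $[0,1]$ and are $S^{O(1)}$-Lipschitz. By the first inequality in (9), $\mathcal E(\pi)>1-1/A-2\eta$ unless computing $y(\mu^\star(\pi))$ reveals a solution. Apply Lemma 1 and replace $\eta$ by $\eta/2$. ∎

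## D Proof of Propositions

### D.1 Proof of Proposition 1

The construction gathers the coordinates that are near zero, feeds their averages to $h$, and subtracts the output. If nearly all of them end up much closer to zero, the averages form a solution.

**One round.** We define a map $F:\mathbb R^{nA}\to\mathbb R^{nA}$, indexing coordinates by $l$. Given $x$, let $w_l=\mathrm{clip}(3-|x_l|)$. Place intervals $I_1,I_2,\dots$ of lengths $w_1,w_2,\dots$ end to end, starting at $0$. For $c=1,\dots,b$, let $o_{lc}$ be the length of the overlap of $I_l$ with the *cell* $[(c-1)g,cg]$. Define
$$u_c=\mathrm{clip}\Big(\frac1g\sum_lo_{lc}\,x_l\Big),\qquad F(x)_l=x_l-\sum_co_{lc}\,h_c(u).$$
This uses one evaluation of $h$. Coordinate $l$ moves by at most $w_l\le1$, and it does not move if $|x_l|\ge3$.

Each $o_{lc}$ is $2nA$-Lipschitz in the maximum norm. In the formula for $u_c$, we may truncate $x_l$ to $[-3,3]$ without changing the value. Hence $F$ is $n^{O(1)}$-Lipschitz.

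Let $U=\{l:|x_l|<3\}$ and $U'=\{l:|F(x)_l|<\epsilon_0/2\}$. Each $l\in U'$ has $|x_l|<2$, so $w_l=1$ and $U'\subseteq U$.

*Claim: if $|U'|\ge gb$ and $|U\setminus U'|\le b$, then $u$ is a solution.*

The intervals cover every cell, so $\sum_lo_{lc}=g$. Since $h_c(u)\in[0,1]$,
$$\|u-h(u)\|_1\le\frac1g\sum_{l,c}o_{lc}\,|x_l-h_c(u)|.$$
If $l\in U'$ and $I_l$ lies in a single cell $c$, then $x_l-h_c(u)=F(x)_l$. These indices contribute at most $gb\epsilon_0/2$ to the double sum.

Any other contributing index either belongs to $U\setminus U'$ or has one of the points $g,2g,\dots,bg$ in the interior of its interval. There are at most $2b$ such indices, and each contributes at most $4$. Therefore
$$\|u-h(u)\|_1\le b\epsilon_0/2+8b/g\le\epsilon_0b,$$
which proves the claim.

**Iteration.** Let $K=\lceil nA/b\rceil=O(1)$ and $\sigma_t=\frac16(\epsilon_0/6)^t$. Given the input $x$ of $Y$, set
$$x^0_{i,a}=x_{i,a}-\frac1A\sum_{a'}x_{i,a'}-\frac12,\qquad x^{t+1}=\sigma_tF(x^t/\sigma_t)\quad(0\le t<K).$$
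Let $U_t=\{l:|x^t_l|<3\sigma_t\}$. In round $t$, the sets $U$ and $U'$ are $U_t$ and $U_{t+1}$. These sets are nested, so some round has $|U_t\setminus U_{t+1}|\le nA/K\le b$. If $|U_K|>\zeta n$, that round also has $|U_{t+1}|\ge gb$. By the claim, it evaluates $h$ at a solution.

**Output.** Define
$$f_{i,a}=\mathrm{clip}\Big(\frac12-\frac{x^K_{i,a}}{6\sigma_K}\Big),\qquad Y_i(x)(a)=f_{i,a}\prod_{a'<a}(1-f_{i,a'}).$$
A coordinate with $|x^0_{i,a}|\ge1/2$ never moves. So $f_{i,a}=1$ when $x_{i,a}$ is at most the mean of its row. Every row has such an entry, which gives $Y_i(x)\in\Delta_A$. Likewise $f_{i,a}=0$ when $x_{i,a}$ exceeds the row mean by at least $1$. This proves (a).

If no coordinate of row $i$ is in $U_K$, then all $f_{i,a}$ are $0$ or $1$, and $Y_i(x)$ is pure. The hypothesis of (b) thus implies $|U_K|>\zeta n$, which proves (b). Finally, $K$ and $1/\sigma_K$ are bounded by constants, so $Y$ is $n^{O(1)}$-Lipschitz. ∎

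### D.2 Proof of Proposition 2

Let $\theta=\eta^2/16$. Choose $m$ with $me^{1-\theta m}\le\eta/4$, and set $\omega=\eta/(4m^2)$ and $\zeta=\eta^2/(8m)$. Expanding (2) gives
$$Z(q,y)=\prod_{j=1}^mp_j+\omega\sum_{j=2}^{m+1}\prod_{l=j}^mp_l.\tag{10}$$
Since $y$ avoids $q$, every $p_j$ is at most $1/A+\zeta\le2/3$.

**Part (a).** Let $p'_j$ correspond to $(q',y)$, and put $t=|q'-q|$. Cauchy–Schwarz gives $\sum_j|p'_j-p_j|\le mt$. So the second term of (10) changes by at most $\omega m^2t=\eta t/4$.

The right side of (a) equals $\eta t+(1-\eta)Q$, where
$$Q=t+d(q)-d(q')\ge0 .$$
We distinguish two cases.

*Case 1: $\frac1m\sum_jp'_j\le1-\theta$.* Every point $\bar p$ on the segment from $p$ to $p'$ has mean at most $1-\theta$. At such a point, each partial derivative of the product satisfies
$$\prod_{l\ne j}\bar p_l\le\exp\Big(-\sum_{l\ne j}(1-\bar p_l)\Big)\le e^{1-\theta m}.$$
The first term of (10) therefore changes by at most $me^{1-\theta m}t\le\eta t/4$. The left side of (a) is at most $\sqrt2\,\eta t/2\le\eta t$, as required.

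*Case 2: $\frac1m\sum_jp'_j>1-\theta$.* In each block, choose the action in the support of $y_{j,i}$ with the largest probability under $q'_{j,i}$. Let $v$ be the resulting pure array. Then
$$\|q'_{j,i}-v_{j,i}\|^2\le2\big(1-\langle q'_{j,i},v_{j,i}\rangle\big)\le2\big(1-\langle q'_{j,i},y_{j,i}\rangle\big).$$
Averaging gives $d(q')\le|q'-v|\le\sqrt{2\theta}$.

Next take a pure array nearest to $q$. It selects a most likely action in each block. Wherever it agrees with $v$, replace its action by a second most likely one. The old action has probability at most $1/A+\zeta$, because $y$ avoids $q$. The new one therefore has probability at least $1/A-\zeta$, and the squared distance in that block grows by at most $4\zeta$.

The resulting array $v'$ differs from $v$ in every block and satisfies $|q-v'|\le d(q)+2\sqrt\zeta$. By the triangle inequality,
$$\sqrt2=|v-v'|\le\sqrt{2\theta}+t+d(q)+2\sqrt\zeta .$$
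Hence $Q\ge\sqrt2-2\sqrt{2\theta}-2\sqrt\zeta\ge(1-\eta)\sqrt2$.

The first term of (10) increases by at most $1$. So the left side of (a) is at most
$$(1-2\eta)\sqrt2+\eta t\le(1-\eta)^2\sqrt2+\eta t\le(1-\eta)Q+\eta t .$$

**Part (b).** For $q'=y$, every $p'_j$ is at least $1-\zeta$. Thus $Z(y,y)\ge1-m\zeta\ge1-\eta/4$. Also $Z(q,y)\le(2/3)^m+m\omega\le\eta/2$. Subtracting proves (b). ∎

## E Proof of Lemmas

### E.1 Proof of Lemma 1

We use two results of Rubinstein (2016).

- **Theorem 1.4**, proved in his Section 3. For some constant $\epsilon_1>0$, given a circuit for an $O(1)$-Lipschitz map $h:[0,1]^b\to[0,1]^b$, it is PPAD-hard to find $u$ with $\|h(u)-u\|\le\epsilon_1\sqrt b$.
- **Corollary 1.9.** There are constants $\epsilon_2,\delta_2>0$ for which the following task requires $2^{\Omega(b)}$ payoff queries, even with randomization. In a two-action game with $b$ players and payoffs in $[0,1]$, find a mixed profile in which all but a $\delta_2$ fraction of the players have regret at most $\epsilon_2$.

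Take $\epsilon_0=\min\{\epsilon_1^2,\epsilon_2\delta_2,1\}/2$. Since $\|h(u)-u\|^2\le\|h(u)-u\|_1$, the first result gives PPAD-hardness, with room for rounding errors.

For the query bound we use a form of the averaging technique of Daskalakis et al. (2009). For a pure profile $a$, let $G_i(a)\in[-1,1]$ be the payoff of action 1 minus that of action 0 for player $i$. Let $G(u)$ be its expectation under the mixed profile $u$. Draw $X^1,\dots,X^M$ independently and uniformly from $[0,1]^b$, with $M=b^2$, and put
$$\widehat G(u)=\frac1M\sum_{l=1}^M\min\Big\{1,\ b^2\min_i|u_i-X^l_i|\Big\}\;G\big((\mathbf 1\{X^l_i<u_i\})_i\big).$$
Each weight vanishes where the corresponding pure profile changes. So each summand is $b^2$-Lipschitz in the maximum norm. Its mean is within $2/b$ of $G(u)$. For large $b$, Hoeffding's inequality on a grid of mesh $b^{-3}$ gives $\sup_u\|\widehat G(u)-G(u)\|_\infty\le\epsilon_0$ with probability $1-o(1)$.

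Let $h(u)=\mathrm{clip}(u+\widehat G(u))$. This map is $b^3$-Lipschitz, and one evaluation takes polynomially many payoff queries. The regret of player $i$ is
$$\max\{(1-u_i)G_i(u),\,-u_iG_i(u)\}\le|\mathrm{clip}(u_i+G_i(u))-u_i|.$$
At a solution, the average regret is therefore at most $2\epsilon_0\le\epsilon_2\delta_2$. By Markov's inequality, a solution accomplishes the task of Corollary 1.9. Solutions can be checked, so one repetition compensates for the $o(1)$ loss in success probability. ∎

### E.2 Proof of Lemma 2

Fix $\pi$, and let $P$ and $P'$ be its transition matrices under $\mu$ and $\mu'$. By Assumption 1, the differential value function $V$ under $\mu$ satisfies $\|V\|_\infty\le\tau$. By the Bellman equation, replacing $P$ by $P'$ changes the average reward by $(\nu^{\pi,\mu'})^\top(P'-P)V$. This is at most $2\tau L\|\mu-\mu'\|$ in absolute value. Changing the reward adds at most $L\|\mu-\mu'\|$.

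**Task 1.** Run $\pi$ under $\mu$ in stretches of length $O(\tau\log(2\tau S/\xi))$, and record the last state and reward of each stretch. Conditionally on the past, each record has bias at most $\xi/(2S)$. The Azuma–Hoeffding inequality bounds the error of the empirical averages.

**Task 2.** Repeatedly replace $\mu$ by an estimate of $\nu^{\pi,\mu}$ with error at most $(1-\delta)\xi/2$. By Assumption 2, $O(\log(2/\xi)/(1-\delta))$ repetitions suffice.

**Task 3.** Consider the MDP in which choosing $a$ means playing $a$ with probability $\alpha$ and following $\pi$ otherwise. All its stationary policies satisfy Assumption 1. Let $J(y)$ be the average reward of $y$, with maximum $J^\star$. Let $v^y$ be the discounted value, normalized to $[0,1]$, for the discount factor $\gamma=1-\xi/\tau$. Assumption 1 gives $|v^y(s)-J(y)|\le\xi$ for every $s$. Put $H=\lceil(\tau/\xi)\log(1/\xi)\rceil$, so that $\gamma^H\le\xi$.

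Call a state-action pair *known* after $M$ visits. For a polynomial $M$, with probability $1-\lambda/2$, the first $M$ visits to every known pair estimate its mean reward within $\xi$ and its transition law within $\xi(1-\gamma)$ in $\ell_1$.

Form a model that uses these estimates at known pairs and pays $1$ forever once an unknown pair is used. Let $\hat v^y$ be its normalized value. Let $e^y(s)$ be the true probability that $y$, started at $s$, meets an unknown pair within $H$ steps. Replacing the estimates by the true quantities changes the model's values by at most $2\xi$. Therefore
$$v^y(s)-2\xi\le\hat v^y(s)\le v^y(s)+3\xi+e^y(s).$$
A deterministic optimal policy $y$ of the model thus satisfies $J^\star-J(y)\le7\xi+e^y(s)$ for every $s$.

Run this policy for $H\lceil\xi^{-1}\log(2(SAM+1)/\lambda)\rceil$ steps. Return it if no unknown pair is met. Otherwise update the model and repeat. There are at most $SAM+1$ runs.

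If $J^\star-J(y)>8\xi$, then $e^y(s)>\xi$ for every $s$. A run returns such a policy with probability at most $\lambda/(2(SAM+1))$. Hence the returned policy is $8\xi$-optimal with probability at least $1-\lambda$. Replacing $\xi$ by $\xi/8$ completes the proof. ∎
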